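# Approximate fund separation for all risk-averse investors with a drawdown constraint in finite markets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fund separation; Drawdown constraint; Stochastic dominance; Incomplete market; Efficient frontier

**Abstract.** We ask how many mutual funds can replace a market for all risk-averse investors whose return must stay above a floor. The market has one period, finitely many states, a riskless security and no arbitrage, and it is $\rho$ securities short of being complete. State probabilities and forward superhedging prices of primitive securities are at least $1/\Lambda$. First, we construct at most $(C\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}$ funds that respect the floor. Every feasible portfolio, after giving up a fraction $\varepsilon$ of its return above the floor, is second-order dominated by a long-only mix of them. The domination is robust, in that it depends only on the separate distributions of the funds. Then we show that $O_\rho(\varepsilon^{-(\rho+1)/2}\log\Lambda)$ funds suffice if they can be sold short and robustness is not required. Moreover, we prove worst-case lower bounds for fixed $\rho$, small $\varepsilon$ and $\Lambda$ at least a suitable power of $1/\varepsilon$. In that range the first bound is the exact order for robust separation. Without robustness, the exact power of $\log\Lambda$ is $\rho+1$ for long-only mixes and $1$ with short sales. Finally, we work out a numerical example.

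## 1. Introduction

In the mean–variance model of Markowitz [1], cash and one mutual fund serve every investor (Tobin [2]). Much later work asks how far this reduction extends. Cass and Stiglitz [3] and Dybvig and Liu [4] characterize the preferences that allow separation, and Ross [5] characterizes the return distributions. In continuous time, Schachermayer et al. [6] relate separation to the replication of options on the numéraire portfolio, and Dokuchaev [7] limits the number of funds in diffusion markets with non-hedgeable factors. Each of these theorems needs special preferences or a special market. Empirically, Arvanitis et al. [8] reject two-fund separation, while Arvanitis et al. [9] find that a few dozen assets can suffice for risk-averse investors.

A drawdown constraint, which requires the return to be at least a benchmark $d_w$ in every state, weakens separation even for mean–variance investors. Alexander and Baptista [10] obtain $(K+2)$-fund separation, where $K$ counts the binding states. Yao et al. [11] describe the constrained efficient frontier in a complete, arbitrage-free finite market and give a corresponding separation theorem. However, $K$ can be comparable to the number of states, and the binding states change from one investor to another.

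We study whether one short list of funds can serve all risk-averse investors at once. We keep the finite arbitrage-free market of [11] and drop both completeness and mean–variance preferences. We use the stochastic dominance criterion of [5] and allow a small fee. The floor is never relaxed.

The closest quantitative study known to us comes from fair resource allocation. Building on Goel and Meyerson [12], Gupta et al. [13] approximate the minimum of every ordered norm on a covering polyhedron with $r$ constraints in $\mathbb R^m$, using $O(\log(m/\varepsilon)/\varepsilon)^{3r^2-2r}$ points. We borrow their observation that such objectives become linear once the order of the coordinates is fixed. The role of that order in complete markets goes back to Dybvig [14]. Gupta et al. count the possible orders. We instead place the relevant distributions in convex sets of low dimension and apply the polytope approximation theorem of Naszódi et al. [15].

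Let $\rho$ be the number of missing securities, $\Lambda$ a bound on the range of the market (Definition 1), and $\varepsilon$ the fee. We prove the following bounds on the worst-case number of funds, up to factors depending only on $\rho$. The lower bounds assume $\varepsilon\le c_\rho$ and $\Lambda\ge\varepsilon^{-C_\rho}$.

| Type of separation (Definition 2) | Lower bound | Upper bound |
|---|---|---|
| Robust | $(\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}$ | $(\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}$ |
| Long-only | $(\log\Lambda)^{\rho+1}\varepsilon^{-\max(\rho,1)/2}$ | $(\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}$ |
| Free (short sales of funds) | $(\log\Lambda)\,\varepsilon^{-\max(\rho,1)/2}$ | $(\log\Lambda)\,\varepsilon^{-(\rho+1)/2}$ |

The contributions are the following.

1. We give a separation theorem that assumes no special form of returns or utilities. For fixed $\rho$ and $\varepsilon$, and $\Lambda$ polynomial in the number of states, the number of funds is polylogarithmic in the number of states.
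2. In the stated range we find the exact order for robust separation. For complete markets all three orders are $\varepsilon^{-1/2}\log\Lambda$.
3. In the same range, each missing security costs a factor $\log\Lambda$ if funds cannot be sold short, and no such factor if they can.
4. The method reduces the exponent in the size bound of [13] from quadratic to linear in $r$.

For $\rho\ge1$ we do not determine the power of $\varepsilon$ in the last two rows.

## 2. Notation, concepts and the model

The states form the set $\Pi=\{1,\dots,m\}$, and each has positive probability. Random variables are identified with vectors in $\mathbb R^m$. Finitely many securities are traded without restriction, and one of them has the riskless return $r_f$. The excess returns $r_p-r_f$ of portfolios form a linear space $M$. Absence of arbitrage means $M\cap\mathbb R^m_+=\{0\}$. Put
$$\rho=m-1-\dim M,\qquad q=\rho+1 .$$
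Thus $\rho$ is the number of securities needed to complete the market, and $q$ is the codimension of $M$.

Fix $d_w<r_f$ and describe a portfolio by its *cushion* $X=(r_p-d_w)/(r_f-d_w)$. The portfolios satisfying $\mathbb P(r_p\ge d_w)=1$ correspond to
$$\mathcal X=(\mathbf 1+M)\cap\mathbb R^m_+ .$$
Absence of arbitrage makes $\mathcal X$ a polytope. It does not depend on $d_w$, so the same zero-cost positions serve every floor. A *fund* is an element of $\mathcal X$. Replacing $X$ by $(1-\varepsilon)X$ charges a fraction $\varepsilon$ of the return above the floor.

**Definition 1.** Let $\Lambda\ge2$. The market has *range at most* $\Lambda$ if every state has probability at least $1/\Lambda$ and $X\le\Lambda$ for all $X\in\mathcal X$.

The second condition says that each primitive security has forward superhedging price at least $1/\Lambda$. It holds if some risk-neutral measure gives every state mass at least $1/\Lambda$.

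Write $Y\succeq X$ if $\mathbb Eu(Y)\ge\mathbb Eu(X)$ for every nondecreasing concave $u$. For $0\le s\le1$ let
$$\ell_Y(s)=\min\{\mathbb E[ZY]:0\le Z\le1,\ \mathbb EZ=1-s\}.$$
This is the integral of $Y$ over its worst outcomes of total probability $1-s$. It is monotone, concave and positively homogeneous in $Y$. It is standard [16] that $Y\succeq X$ if and only if $\ell_Y\ge\ell_X$. In particular $Y\succeq X$ implies $\min Y\ge\min X$. For $Y\ge0$,
$$\ell_Y(s)=\int_0^\infty(\mathbb P(Y>y)-s)^+\,dy. \tag{1}$$
Hence, for nested events $A_i$ and numbers $a_i\ge0$,
$$X=\sum_i a_i\mathbf 1_{A_i}\quad\Longrightarrow\quad \ell_X(s)=\sum_i a_i(\mathbb P(A_i)-s)^+ . \tag{2}$$

**Definition 2.** Let $0<\varepsilon<1$. Funds $V_1,\dots,V_N$ give $\varepsilon$-separation of one of the following types if, for every $X\in\mathcal X$, there are weights with $\sum\mu_i=1$ and the stated property.

- *Free:* $\sum\mu_iV_i\succeq(1-\varepsilon)X$.
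- *Long-only:* $\mu\ge0$ and $\sum\mu_iV_i\succeq(1-\varepsilon)X$.
- *Robust:* $\mu\ge0$ and $\sum\mu_i\ell_{V_i}\ge(1-\varepsilon)\ell_X$.

Let $N_{\rm free}$, $N_{\rm long}$ and $N_{\rm rob}$ be the least numbers of funds that suffice in every market with $\rho$ missing securities and range at most $\Lambda$.

We have $\ell_{\sum\mu_iV_i}\ge\sum\mu_i\ell_{V_i}$ for $\mu\ge0$, with equality for comonotone funds. Robust separation therefore means domination under every possible dependence among the funds, and
$$N_{\rm free}\le N_{\rm long}\le N_{\rm rob}.$$
In all three cases the mix satisfies the drawdown constraint.

A *spectral criterion* is a functional $\Phi(Y)=\int\ell_Y(s)\,\omega(ds)$, where $\omega$ is a finite nonnegative measure. Mean–CVaR objectives are examples.

Below, $C$ denotes absolute constants, and $c_\rho,C_\rho$ denote positive constants depending only on $\rho$.

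## 3. Separation without short sales of funds

We use the main theorem of [15], applied in the affine hull of the set with the centroid as origin.

**Lemma 1** (Naszódi, Nazarov and Ryabogin). *Let $K$ be a nonempty compact convex set of dimension at most $d$, where $d\ge1$. Let $x^c$ be its centroid and let $0<\eta<1/2$. There are at most $C^d\eta^{-(d-1)/2}$ points of $K$ whose convex hull contains $(1-\eta)K+\eta x^c$.*

The least cost of dominating a unit bet that wins with probability $t$ is
$$\phi(t)=\min\{c\ge0:\ \text{some }V\in\mathcal X\text{ has }c\,\ell_V(s)\ge t-s\text{ for all }s\in[0,1]\}.$$
By definition, if $V\in\mathcal X$ and $a\ge0$, then
$$\ell_V(s)\ge a(t-s)\ \text{ for all }s\quad\Longrightarrow\quad a\,\phi(t)\le1. \tag{3}$$

**Lemma 2.** *In a market of range at most $\Lambda$, the probabilities of all nonempty events are covered by at most $C\log\Lambda$ closed intervals in $(0,1]$ with the following property. Each interval $I=[\alpha,\beta]$ has $\phi(\alpha)>0$ and a fund $U_I$ such that*
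$$4\phi(\alpha)\,\ell_{U_I}(s)\ge\beta-\alpha\qquad(0\le s\le\beta). \tag{4}$$

**Proof.** The function $\phi$ is convex, because $\mathcal X$ is convex and $\ell$ is concave and homogeneous. Taking $V=\mathbf 1$ gives $\phi(t)\le t$. Taking $s=0$ gives $\phi(t)\ge t/\Lambda$.

Absence of arbitrage gives $\min V\le1$ for $V\in\mathcal X$. So $\ell_V(1-1/\Lambda)\le1/\Lambda$, and therefore $\phi(t)\ge1-\Lambda(1-t)$. It follows that $\phi$ is a continuous increasing bijection of $[0,1]$.

Suppose some $t\in[2\beta-\alpha,1]$ has $\phi(t)\le4\phi(\alpha)$. Then the fund attaining $\phi(t)$ satisfies (4). We construct intervals that have such a $t$.

Let $\tau_k=\phi^{-1}(2^{-k})$ and $\Delta_k=\tau_{k-1}-\tau_k$, and put $k_0=\lceil2\log_2\Lambda\rceil$. The bounds above give $\tau_{k_0}\le1/\Lambda$ and $\Delta_1\ge1/(2\Lambda)$. Convexity gives $\Delta_k\le2\Delta_{k+1}$.

For $1\le k<k_0$, cover $[\tau_{k+1},\tau_k]$ by its intersections with
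$$[\tau_{k-1}-2^{i+1}\Delta_k,\ \tau_{k-1}-2^i\Delta_k],\qquad i=0,1,\dots$$
For these intervals $t=\tau_{k-1}$ works. The number needed is
$$\lceil\log_2(1+\Delta_{k+1}/\Delta_k)\rceil\le3+\log_2(\Delta_{k+1}/\Delta_k).$$
The sum over $k$ telescopes to at most $3k_0+\log_2(2\Lambda)$.

Cover $[\tau_1,1-1/\Lambda]$, if it is nonempty, by its intersections with $[1-2^{i+1}/\Lambda,\,1-2^i/\Lambda]$ for $0\le i<\lceil\log_2\Lambda\rceil$. Finally add the interval $\{1\}$. For these intervals $t=1$ works. Every nonempty event has probability in $[1/\Lambda,1-1/\Lambda]\cup\{1\}$, so the cover is complete. ∎

Call a pair $(a,b)$ *of type* $I=[\alpha,\beta]$ if $a\ge0$ and $\alpha a\le b\le\beta a$. It describes a bet with prize $a$, mean $b$ and winning probability in $I$. If $(a,b)$ and $(a^c,b^c)$ are of type $I$ and $(a',b')=(1-\eta)(a,b)+\eta(a^c,b^c)$, then
$$(1-\eta)(b-as)^+\le(b'-a's)^++\eta\,a^c(\beta-\alpha)\mathbf 1_{\{s\le\beta\}}. \tag{5}$$
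Indeed, the left side vanishes for $s>\beta$, and $a^cs-b^c\le a^c(\beta-\alpha)$ for $s\le\beta$.

**Theorem 1.** *For all $\rho\ge0$, $\Lambda\ge2$ and $0<\varepsilon<1$,*
$$N_{\rm long}\le N_{\rm rob}\le(C\log\Lambda)^{\rho+1}\,\varepsilon^{-\rho-1/2}.$$

**Proof.** *Step 1: the funds.* Put $\eta=\varepsilon/5$. Cut each of the $n_0\le C\log\Lambda$ intervals of Lemma 2 into $q$ equal parts. Each part $I=[\alpha,\beta]$ keeps the fund of its parent. Since $\phi$ is increasing,
$$4\phi(\alpha)\ell_{U_I}(s)\ge q(\beta-\alpha)\qquad(s\le\beta). \tag{6}$$

Fix a multiset $I_1,\dots,I_q$ of these parts, with $I_l=[\alpha_l,\beta_l]$. For $x=(a_l,b_l)_{l\le q}\in\mathbb R^{2q}$ put
$$f_x(s)=\sum_{l=1}^q(b_l-a_ls)^+ .$$
Let $K$ consist of the $x$ such that each $(a_l,b_l)$ is of type $I_l$ and $f_x\le\ell_V$ for some $V\in\mathcal X$.

The set $K$ is closed and contains $0$. It is convex, because $f_x$ is convex in $x$ and $\ell_V$ is concave in $V$. By (3), $a_l\le1/\phi(\alpha_l)$ on $K$, so $K$ is compact.

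Lemma 1 supplies at most $C^{2q}\eta^{-(2q-1)/2}$ points $x^i\in K$. For each, choose a fund $V_i$ with $f_{x^i}\le\ell_{V_i}$. Our list consists of these funds, for all multisets, together with the $U_I$. There are $\binom{qn_0+q-1}{q}\le(e(n_0+1))^q$ multisets, so the list has the asserted size.

*Step 2: points of $K$.* Let $x\in K$, and write $x'=(1-\eta)x+\eta x^c$ as a convex combination $\sum\mu_ix^i$. By (5), (6) and $a_l^c\phi(\alpha_l)\le1$,
$$(1-\eta)f_x\le f_{x'}+\frac{4\eta}{q}\sum_l\ell_{U_{I_l}}\le\sum_i\mu_i\ell_{V_i}+\frac{4\eta}{q}\sum_l\ell_{U_{I_l}}.$$
The weights on the right sum to $1+4\eta$, and $(1-\eta)/(1+4\eta)\ge1-\varepsilon$. So $(1-\varepsilon)f_x$ lies below a convex combination of the functions $\ell_V$ of listed funds.

*Step 3: arbitrary portfolios.* Let $X\in\mathcal X$. Order the states so that $X$ is nonincreasing, and let $A_i$ consist of the first $i$ states. Then $X=\sum a_i\mathbf 1_{A_i}$ for some $a$ in the polytope
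$$\Big\{a\in\mathbb R_+^m:\ \sum_i a_i\mathbf 1_{A_i}\in\mathbf 1+M\Big\}.$$
This polytope is cut out of the orthant by $q$ equations, so its vertices have at most $q$ nonzero coordinates.

By (2), $\ell_X$ is linear in $a$. It is therefore a convex combination of the functions $\ell_{X'}$ of the vertex portfolios $X'$. Again by (2), each $\ell_{X'}$ equals $f_x$, where $x$ lists the nonzero pairs $(a_i,a_i\mathbb P(A_i))$ of that vertex, padded with zeros. This $x$ belongs to one of the sets $K$, with $V=X'$. Apply Step 2 to each vertex and average. ∎

The same argument applies to the problem of [13]. Let $T_k(v)$ be the sum of the $k$ largest coordinates of $v\ge0$. An *ordered norm* is a nonzero combination $\sum c_kT_k$ with $c_k\ge0$. Unlike [13], we make no claim about running time.

**Proposition 1.** *Let $P\subset\mathbb R^m_+$ be nonempty and defined by $r\ge1$ linear inequalities besides nonnegativity, and let $0<\varepsilon\le1/2$. Some set of at most $(C\log(rm/\varepsilon))^{2r}\varepsilon^{-r+1/2}$ points of $P$ contains a $(1+\varepsilon)$-approximate minimizer of every ordered norm.*

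**Proof.** We may assume $0\notin P$ and scale so that $\min_P\|v\|_\infty=1$. Then every minimizer has $\|v\|_\infty\le m$.

As in Step 3, each ordered norm has a minimizer $v=\sum_{l\le r}a_l\mathbf 1_{A_l}$ with nested $A_l$. For $x=(a_l,b_l)_l$ put $g_x(k)=\sum_l\min(a_lk,b_l)$. With $b_l=a_l|A_l|$ we have $T_k(v)=g_x(k)$.

Let $\eta=\varepsilon/3$, and raise all coordinates of $x$ below $\eta/(rm)$ to that value. This increases $g_x(k)$ by at most $\eta\le\eta T_k(v)$. Now $x$ lies in one of the $(C\log(rm/\varepsilon))^{2r}$ dyadic boxes covering $[\eta/(rm),m^2]^{2r}$.

In each box, consider the points $x'$ for which some $v'\in P$ has $T_k(v')\le g_{x'}(k)$ for all $k$. They form a compact convex set. If it is nonempty, apply Lemma 1 and list a witness $v^i$ for each resulting point $x^i$. Within a box $x^c\le2x$, so some convex combination satisfies $\sum\mu_ix^i\le(1+\eta)x$. Since $g_x$ is concave, monotone and homogeneous in $x$,
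$$\sum_i\mu_iT_k(v^i)\le(1+\eta)^2T_k(v)\qquad\text{for all }k.$$
Hence one of the $v^i$ is $(1+\varepsilon)$-optimal. ∎

## 4. Separation with short sales of funds

Theorem 1 treats $q$ bets together because a single bet need not be traded. With short sales it is enough to approximate single bets and to intersect their span with the market at the end.

**Theorem 2.** *For all $\rho\ge0$, $\Lambda\ge2$ and $0<\varepsilon<1$,*
$$N_{\rm free}\le\big(C(\rho+1)/\varepsilon\big)^{(\rho+1)/2}\log\Lambda .$$

**Proof.** The risk-neutral probability vectors form a polytope $\mathcal Q$ of dimension $\rho$, which has a strictly positive element [16]. Let $\nu$ be its centroid.

If $\rho\ge1$ and $Q\in\mathcal Q$, then $\nu-(Q-\nu)/\rho\in\mathcal Q$ by Minkowski's theorem on centroids [17]. Thus $Q\le q\nu$, which is trivial for $\rho=0$. In particular $\nu$ is strictly positive. The superhedging theorem [16] says that if $Q\cdot Y\le c$ for all $Q\in\mathcal Q$, then $Y$ lies below an element of $c\mathbf 1+M$. Therefore
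$$Y\ge0,\ \nu\cdot Y=1\quad\Longrightarrow\quad Y\le qV\ \text{ for some }V\in\mathcal X. \tag{7}$$

Let $\pi$ be the quotient map onto the $q$-dimensional space $\mathbb R^m/M$, and put $\eta=\varepsilon/(5q)$. For each interval $I=[\alpha,\beta]$ of Lemma 2, let $K_I$ consist of the triples $(a,b,\pi Y)$ such that
$$(a,b)\text{ is of type }I,\qquad Y\ge0,\qquad\nu\cdot Y=1,\qquad\ell_Y(s)\ge b-as\ \text{ for all }s.$$
By (3) and (7), $a\phi(\alpha)\le q$ on $K_I$. The set is compact and convex. Since $\nu$ vanishes on $M$, the condition $\nu\cdot Y=1$ confines $\pi Y$ to a hyperplane. So $\dim K_I\le q+1$.

Lemma 1 gives at most $C^{q+1}\eta^{-q/2}$ points of $K_I$. Choose a witness $Y^i$ for each, and a witness $Y^c$ for the centroid. By (7) there is $V\in\mathcal X$ with $Z_I:=qV-Y^c\ge0$. Let $E$ be the span of all the $Y^i$, $U_I$ and $Z_I$, over all $I$. Its dimension obeys the asserted bound.

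Let $A$ be a nonempty event with $\mathbb P(A)\in I$. Then $(1,\mathbb P(A),\pi\mathbf 1_A)/\nu(A)\in K_I$. By Lemma 1, (4) and (5), some convex combination $Y$ of the $Y^i$ satisfies
$$\pi Y=\frac{1-\eta}{\nu(A)}\pi\mathbf 1_A+\eta\,\pi Y^c,\qquad\frac{1-\eta}{\nu(A)}\ell_{\mathbf 1_A}\le\ell_Y+4q\eta\,\ell_{U_I}.$$
The vector $G_A=\nu(A)(Y+4q\eta U_I+\eta Z_I)$ is nonnegative, lies in $E$, and has
$$\pi G_A=(1-\eta)\pi\mathbf 1_A+5q\eta\,\nu(A)\,\pi\mathbf 1,\qquad\ell_{G_A}\ge(1-\eta)\ell_{\mathbf 1_A}.$$

Write $X\in\mathcal X$ as in (2), with nonempty events, and put $G=\sum a_iG_{A_i}$. Since $\pi X=\pi\mathbf 1$ and $\nu\cdot X=1$,
$$\pi G=(1-\eta+5q\eta)\pi\mathbf 1,\qquad\ell_G\ge(1-\eta)\ell_X .$$
So $G/(1-\eta+5q\eta)$ belongs to $\mathcal X\cap E$ and dominates $(1-\varepsilon)X$.

Take as funds a maximal affinely independent subset of $\mathcal X\cap E$. It lies in the hyperplane $\nu\cdot V=1$, so it has at most $\dim E$ elements. ∎

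## 5. Lower bounds on the number of funds

### 5.1. Markets with $q$ budgets

Give state $j$ a weight $w_j>0$, proportional to its probability, and a nonzero cost vector $z_j\in\mathbb R^q_+$. Put $z_i(Y)=\sum_jw_jz_{ji}Y_j$, and identify events with their indicators. Suppose these $q$ functionals are linearly independent and all take the same value $T$ on $\mathbf 1$.

Their common kernel $M$ defines an arbitrage-free market with $q-1$ missing securities. In it $\mathcal X=T\mathcal Y$, where
$$\mathcal Y=\{Y\ge0:\ z_1(Y)=\dots=z_q(Y)=1\}.$$
By homogeneity we may work with $\mathcal Y$ in place of $\mathcal X$.

Put $\kappa=1/(10q^2)$. Given $\theta\in[1,\infty)^q$ and thresholds $0<t_1<\dots<t_q$, define
$$\xi_j=\theta\cdot z_j,\qquad\xi(Y)=\sum_jw_j\xi_jY_j,\qquad H_l=\{j:\xi_j<t_l\}.$$
Call $(\theta,t)$ a *target with gap* $\gamma\in(0,1/2]$ if the $H_l$ are nonempty and

- (T1) $z_i(H_l)\le\kappa\,z_l(H_l)$ whenever $i\ne l$;
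- (T2) $|\xi_j-t_l|\ge\gamma\xi_j$ for all $j$ and $l$.

**Lemma 3.** *For each target there are $X\in\mathcal Y$ and a spectral criterion $\Phi$ with the following property. Let $\varepsilon\ge0$ and $\delta=\varepsilon\gamma^{-1}\sum_i\theta_i$. Every $Y\in\mathcal Y$ with*
$$\Phi(Y)\ge(1-\varepsilon)\Phi(X) \tag{8}$$
*can be written as $Y=\sum_ly_l\mathbf 1_{H_l}+Y'$, where $y_l\ge0$ and*
$$\xi(|Y'|)\le\delta,\qquad y_lz_l(H_l)\ge1-2\delta-q\kappa. \tag{9}$$

**Proof.** By (T1), the map
$$u\mapsto\Big(1-\sum_{l\ne i}u_l\,z_i(H_l)/z_l(H_l)\Big)_{i\le q}$$
is a contraction of $[0,1]^q$ into itself. Its fixed point gives $X=\sum_lu_l\mathbf 1_{H_l}/z_l(H_l)\in\mathcal Y$.

Put $t_0=0$ and $H_0=\emptyset$. For $0\le l\le q$ and an event $A$ of weight $w(A)$, let
$$d_l(A)=\sum_{j\in A\triangle H_l}w_j|\xi_j-t_l|=\xi(A)-t_lw(A)+\sum_{j\in H_l}w_j(t_l-\xi_j),$$
and let $d=\min_ld_l$. Then $\xi(A)-d(A)=\Psi(\mathbb P(A))$, where $\Psi$ is convex, nondecreasing and piecewise linear, with $\Psi(0)=0$. Such a $\Psi$ is a nonnegative combination of functions $(\cdot-s)^+$. By (1), there is a spectral criterion that on $\mathcal Y$ equals
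$$\Phi(Y)=\int_0^\infty\Psi(\mathbb P(Y>y))\,dy=\sum_i\theta_i-\int_0^\infty d(\{Y>y\})\,dy .$$
The level sets of $X$ are among the $H_l$, so $\Phi(X)=\sum\theta_i$. Thus (8) bounds the last integral by $\varepsilon\sum\theta_i$.

For each $y>0$, let $l(y)$ be the least index attaining $d(\{Y>y\})$. For $l\ge1$, let $y_l$ be the length of $\{y:l(y)=l\}$. Then
$$Y'=\int_0^\infty\big(\mathbf 1_{\{Y>y\}}-\mathbf 1_{H_{l(y)}}\big)dy .$$
By (T2), $d_l(A)\ge\gamma\,\xi(A\triangle H_l)$, also for $l=0$. Hence $\xi(|Y'|)\le\delta$.

Since $\theta_i\ge1$, we have $|z_i(Y')|\le\delta$. The budget equations first give $y_lz_l(H_l)\le1+\delta$. Together with (T1) they then give $y_lz_l(H_l)\ge1-\delta-q\kappa(1+\delta)$. ∎

Under free or long-only separation, some mix of the funds lies in $\mathcal Y$ and satisfies (8). Under robust separation some single fund does, because $\sum\mu_i\Phi(V_i)\ge(1-\varepsilon)\Phi(X)$.

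The two constructions below share the following conventions. They depend on integers $k$ and $J$, and use $\lambda=\kappa/16$ and the unit vectors $\mathbf e_i$ of $\mathbb R^q$.

We describe only the ordinary states. Let $T$ be the sum of their costs $w_j\|z_j\|_1$ plus twice the largest threshold used. For each $i$, add a crash state of weight $1$ whose cost is the multiple of $\mathbf e_i$ that makes $z_i(\mathbf 1)=T$. Crash states make the budget functionals independent, lie in no $H_l$, and satisfy (T2).

In both constructions the weights are positive integers and every cost vector has a coordinate at least $\lambda$. The range is therefore at most $\max(\sum w_j,T/\lambda)$. From the data given below, this is at most $\exp(C'(J+\log k))$, where $C'$ depends only on $\rho$. We take
$$k=\lfloor c'\varepsilon^{-1/2}\rfloor,\qquad J=\lfloor(\log\Lambda)/(2C')\rfloor,$$
with $c'=c'(\rho)$ small. If $\Lambda\ge\varepsilon^{-2C'}$, the range is at most $\Lambda$. If $\varepsilon$ is also small enough, then $k$ and $J$ exceed any prescribed constant depending on $\rho$.

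### 5.2. Robust separation and complete markets

**Theorem 3.** *For each $\rho\ge0$ there are $c_\rho,C_\rho>0$ such that, if $\varepsilon\le c_\rho$ and $\Lambda\ge\varepsilon^{-C_\rho}$, then*
$$N_{\rm rob}\ge c_\rho(\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}.$$
*For $\rho=0$ the same bound holds for $N_{\rm free}$.*

**Proof.** All weights are $1$. The ordinary states form $q$ ladders.

- For $i<q$, the states $(i,n)$ with $2iJk\le n<(2i+1)Jk$ have cost $e^{n/k}\mathbf e_i$.
- The states $(q,n)$ with $0\le n<(2q+1)Jk$ have cost $\lambda e^{n/k}\mathbf e_q$.

Choose integers $b_i\in\{0,\dots,k-1\}$ for $i<q$, and put $b_q=0$. For $l\le q$, choose integers $n_l$ with $2lJ+2\le n_l/k<(2l+1)J-1$. There are $k^{2q-1}(J-3)^q$ choices. Set
$$\theta_i=e^{b_i/k}\ \ (i<q),\qquad\theta_q=1/\lambda,\qquad t_l=e^{(n_l+1/2)/k}.$$
Then $\xi_{(i,n)}=e^{(n+b_i)/k}$ and $H_l=\{(i,n):n+b_i\le n_l\}$. Condition (T2) holds with $\gamma=1/(4k)$.

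Put $E_l=ke^{n_l/k}$. Geometric sums give the upper bounds below, and the $k$ rungs with $n_l-2k<n\le n_l-k$ give the lower bounds:
$$E_l/8\le z_l(H_l)\le2E_l\ \ (l<q),\qquad\lambda E_l/8\le z_q(H_l)\le2\lambda E_l\ \ (l\le q).$$
For $i<l$, the event $H_l$ contains all of ladder $i$, and $z_i(H_l)\le2e^{-J}E_l$. For $l<i<q$, it misses ladder $i$. So (T1) holds once $e^{-J}\le\lambda^2$.

Since $\delta=O_\rho(k\varepsilon)$, a small $c'$ gives $\delta\le1/(100k)$. Let $Y$ satisfy (8). By (9), $y_l\ge1/(4E_l)$. On consecutive rungs define
$$\partial Y(i,n)=e^{n/k}\big(Y_{(i,n)}-Y_{(i,n+1)}\big).$$
This linear map does not depend on the target, and
$$\|\partial Y'\|_1\le2\xi(|Y'|)\le1/(50k).$$

The vector $\partial\sum_ly_l\mathbf 1_{H_l}$ is supported on the $2q-1$ positions
$$(q,n_l)\ \ (l\le q),\qquad(l,n_l-b_l)\ \ (l<q).$$
At each of them it is at least $e^{n_l/k-1}y_l\ge1/(12k)$. These are therefore exactly the positions where $\partial Y>1/(25k)$, so $Y$ determines all the $n_l$ and $b_l$. A fund can thus satisfy (8) for only one choice, and
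$$N_{\rm rob}\ge k^{2q-1}(J-3)^q .$$

Now let $q=1$ and suppose the funds give free separation. For each $n_1$ take a mix $Y$ satisfying (8). The vectors $\partial Y$, restricted to the positions $(1,n_1)$, form a strictly diagonally dominant matrix. Hence the funds span a space of dimension at least $k(J-3)$. ∎

### 5.3. Long-only and free separation in incomplete markets

**Theorem 4.** *For each $\rho\ge1$ there are $c_\rho,C_\rho>0$ such that, if $\varepsilon\le c_\rho$ and $\Lambda\ge\varepsilon^{-C_\rho}$, then*
$$N_{\rm long}\ge c_\rho(\log\Lambda)^{\rho+1}\varepsilon^{-\rho/2},\qquad N_{\rm free}\ge c_\rho(\log\Lambda)\,\varepsilon^{-\rho/2}.$$

**Proof.** Let $B\ge\max(16,e^\rho)$ be a large integer depending only on $\rho$. Put $h=\lceil\log k\rceil$, so that $k^\rho\le B^h$, and put $S_g=B^{\rho J+(2h+1)g}$. There are two kinds of ordinary states.

- For $l\le\rho$, the *ladder states* $(l,n)$ with $(l-1)J\le n<lJ$ have weight $1$ and cost $B^n\mathbf e_l$.
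- The *cloud states* $(g,n,x)$, with $0\le g<\lceil J/h\rceil$, $0\le n<h$ and $x\in\{0,\frac1k,\dots,\frac{k-1}k\}^\rho$, have weight $B^n$ and cost
$$S_g\Big(2\lambda(1-x_1),\dots,2\lambda(1-x_\rho),\ 1+\lambda\sum_i(x_i^2+2x_i)+\lambda n/k^2\Big).$$

There are at least $Jk^\rho$ cloud states.

Choose a state $j_l=(l,n_l)$ on each ladder and a cloud state $j_q=(g^*,n^*,x^*)$. Put $\theta=(1+x_1^*,\dots,1+x_\rho^*,1)$. Direct computation gives
$$\xi_{(g,n,x)}=S_g\Big(c^*+\frac{\lambda}{k^2}\big(n+k^2\|x-x^*\|_2^2\big)\Big)\in[S_g,2S_g],$$
where $c^*=1+\lambda\sum_i\big(2+2x_i^*-(x_i^*)^2\big)$. Take
$$t_l=B^{n_l+1/2}\ \ (l\le\rho),\qquad t_q=S_{g^*}\Big(c^*+\frac\lambda{k^2}\big(n^*+\tfrac12\big)\Big).$$

The number $n+k^2\|x-x^*\|_2^2$ is an integer. So (T2) holds with $\gamma=\lambda/(4k^2)$ for $t_q$ and the cloud states with $g=g^*$. In every other case $\xi_j$ and $t_l$ differ by a factor of at least $2$.

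We claim that $j_l$ carries almost all the cost of $H_l$:
$$\xi(H_l\setminus\{j_l\})=O_\rho(1/B)\,z_l(\{j_l\}). \tag{10}$$
For $l\le\rho$ this is a geometric sum. For $l=q$ we have $z_q(\{j_q\})\ge B^{n^*}S_{g^*}$. The ladder states and the cloud states with $g<g^*$ contribute at most $8S_{g^*}/B$. Every other state of $H_q\setminus\{j_q\}$ has $g=g^*$ and $n=n^*-i$ with $i\ge1$, and for each $i$ there are at most $(2i+1)^\rho$ values of $x$. These states contribute at most
$$2B^{n^*}S_{g^*}\sum_{i\ge1}(2i+1)^\rho B^{-i}.$$
This proves (10).

For $i\ne l$ we also have $z_i(\{j_l\})\le2\lambda z_l(\{j_l\})$. So for large $B$, condition (T1) holds and $z_l(\{j_l\})\ge(1-\kappa)z_l(H_l)$.

Since $\delta=O_\rho(k^2\varepsilon)$, a small $c'$ gives $\delta\le1/(20q)$. For $Y\in\mathcal Y$, let $\sigma_l(Y)=z_l(\{j_l\})Y_{j_l}\in[0,1]$ be the share of budget $l$ spent on $j_l$. If $Y$ satisfies (8), then (9) gives
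$$\sigma_l(Y)\ge(1-\kappa)(1-2\delta-q\kappa)-\delta>1-\frac1{2q}. \tag{11}$$

Suppose the funds give long-only separation. By (11), some convex combination $Y$ of them has $\sum_l(1-\sigma_l(Y))<1/2$. The same inequality then holds for one fund. That fund spends more than half of budget $l$ on $j_l$ for every $l$, so it determines $(j_1,\dots,j_q)$. Hence $N_{\rm long}\ge J^{\rho+1}k^\rho$.

Suppose the funds give free separation. Fix $j_1,\dots,j_\rho$, and for each cloud state $j_q$ take a mix $Y\in\mathcal Y$ satisfying (8). Form the matrix of the shares of budget $q$ that these mixes spend on the cloud states. Its entries are nonnegative, its row sums are at most $1$, and by (11) its diagonal entries exceed $1/2$. It is nonsingular, so $N_{\rm free}\ge Jk^\rho$. ∎

## 6. Investment strategies and a numerical example

**Corollary 1.** *Take the funds of Theorem 1 in a market with $\rho$ missing securities and range at most $\Lambda$. For $X\in\mathcal X$, let $Y$ be the corresponding long-only mix.*

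1. *$Y$ satisfies the drawdown constraint and is at least as good as $(1-\varepsilon)X$ for all criteria monotone in $\succeq$, simultaneously. These include the mean, CVaR at every level and every risk-averse expected utility.*
2. *For each spectral criterion $\Phi$, a single fund attains at least $(1-\varepsilon)\max_{\mathcal X}\Phi$.*
3. *For some cap $c$, the payoff $\min(Y,c)$ has the mean of $(1-\varepsilon)X$ and no larger variance.*

**Proof.** Parts 1 and 2 follow from Definition 2. For part 3, put $X'=(1-\varepsilon)X$ and choose $c\ge0$ with $\mathbb E\min(Y,c)=\mathbb EX'$. Then $\mathbb E\min(Y,c,a)\ge\mathbb E\min(X',a)$ for every $a$. This follows from $Y\succeq X'$ when $a\le c$, and from the choice of $c$ when $a>c$. With equal means, these inequalities say that $\min(Y,c)$ is smaller than $X'$ in convex order [16]. So its variance is no larger. ∎

Thus one list of funds reproduces, up to the fee, every drawdown-constrained mean–risk frontier whose risk measure respects $\succeq$. Variance does not respect $\succeq$. The mean–variance frontier of [10,11] is reproduced when gains above the cap are not counted as risk.

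**Example.** Take a complete market with $m=2^{20}$ equally likely states and risk-neutral probabilities $(2j-1)/m^2$. The digital portfolios
$$D_k=(m/k)^2\,\mathbf 1_{\{1,\dots,k\}},\qquad k=1,\dots,m,$$
belong to $\mathcal X$ and are linearly independent. Apply Lemma 3 with $w_j=1$, $z_j=2j-1$, $\theta=1$, $t_1=2k$ and $\varepsilon=0$. It shows that no other element of $\mathcal X$ dominates $D_k$. Exact separation therefore needs $1{,}048{,}576$ funds, even with short sales.

Now keep only the $D_k$ with $k=i2^n\le m$, where $1\le i\le16$ and $n\ge0$. There are $144$ of them. Any omitted $k$ equals $\mu k_1+(1-\mu)k_2$ for some $\mu\in(0,1)$ and retained indices with $1<k_2/k_1\le9/8$. By (2),
$$k^2\ell_{D_k}\le\mu k_1^2\ell_{D_{k_1}}+(1-\mu)k_2^2\ell_{D_{k_2}}.$$
The weights on the right sum to
$$k(k_1+k_2)-k_1k_2\le\frac{(k_1+k_2)^2}{4k_1k_2}\,k^2\le\frac{289}{288}\,k^2 .$$

Rearranging $X\in\mathcal X$ in decreasing order preserves its distribution and does not raise its price. So $\ell_X$ lies below a convex combination of the $\ell_{D_k}$. The $144$ funds therefore give robust separation with $\varepsilon=1/289$. If $r_f\ge0$ and $r_f-d_w=10\%$, the present value of the fee is below $3.5$ basis points of wealth.

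## 7. Conclusion

In a finite arbitrage-free market with a riskless security, a small fee restores fund separation for all risk-averse investors without relaxing the drawdown constraint. The number of funds is bounded in terms of the fee, the number $\rho$ of missing securities and $\log\Lambda$. The bounds are most informative for nearly complete markets.

For fixed $\rho$, small $\varepsilon$ and $\Lambda\ge\varepsilon^{-C_\rho}$, the worst-case number for robust separation has order exactly $(\log\Lambda)^{\rho+1}\varepsilon^{-\rho-1/2}$. Long-only separation needs the same power of $\log\Lambda$, while short sales of funds reduce that power to one. For $\rho\ge1$, the exact powers of $\varepsilon$ in $N_{\rm long}$ and $N_{\rm free}$ remain open.

## References

[1] H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77–91.

[2] J. Tobin, Liquidity preference as behavior towards risk, Rev. Econ. Stud. 25 (1958) 65–86.

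[3] D. Cass, J.E. Stiglitz, The structure of investor preferences and asset returns, and separability in portfolio allocation, J. Econ. Theory 2 (1970) 122–160.

[4] P.H. Dybvig, F. Liu, On investor preferences and mutual fund separation, J. Econ. Theory 174 (2018) 224–260.

[5] S.A. Ross, Mutual fund separation in financial theory: the separating distributions, J. Econ. Theory 17 (1978) 254–286.

[6] W. Schachermayer, M. Sîrbu, E. Taflin, In which financial markets do mutual fund theorems hold true?, Finance Stoch. 13 (2009) 49–77.

[7] N. Dokuchaev, The structure of optimal portfolio strategies for continuous time markets, arXiv:1105.1488.

[8] S. Arvanitis, M. Hallam, T. Post, N. Topaloglou, Stochastic spanning, J. Bus. Econ. Stat. 37 (2019) 573–585.

[9] S. Arvanitis, O. Scaillet, N. Topaloglou, Sparse spanning portfolios and under-diversification with second-order stochastic dominance, arXiv:2402.01951.

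[10] G.J. Alexander, A.M. Baptista, Portfolio selection with a drawdown constraint, J. Bank. Finance 30 (2006) 3171–3189.

[11] H. Yao, Y. Lai, Q. Ma, H. Zheng, Characterization of efficient frontier for mean–variance model with a drawdown constraint, Appl. Math. Comput. 220 (2013) 770–782.

[12] A. Goel, A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006) 301–323.

[13] S. Gupta, J. Moondra, M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

[14] P.H. Dybvig, Distributional analysis of portfolio choice, J. Bus. 61 (1988) 369–393.

[15] M. Naszódi, F. Nazarov, D. Ryabogin, Fine approximation of convex bodies by polytopes, Amer. J. Math. 142 (2020) 809–820; arXiv:1705.01867.

[16] H. Föllmer, A. Schied, Stochastic Finance: An Introduction in Discrete Time, fourth ed., De Gruyter, Berlin, 2016, Chapters 1 and 2.

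[17] T. Bonnesen, W. Fenchel, Theory of Convex Bodies, BCS Associates, Moscow, Idaho, 1987.
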